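# On the optimal semi-convergence factor of Hermitian and skew-Hermitian splitting methods without the null-space condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A=H+S$ be a possibly singular matrix whose Hermitian part $H$ is positive semidefinite. The known square-root bound for the Hermitian and skew-Hermitian splitting (HSS) iteration requires $\mathrm{null}(A)=\mathrm{null}(H)$. We determine what the splitting can achieve without this condition. Suppose that, on the range of $A$, the eigenvalues of $H$ lie in $[\gamma,\Gamma]$, with $\gamma=0$ allowed, and the singular values of $A$ are at least $\sigma>0$. For explicit shifts, the ratio of the extreme nonzero singular values of $(\alpha I+H)^{-1}A(\beta I+S)^{-1}$ is at most an explicit number $\chi\le\sqrt{\Gamma/\sigma}+\sqrt{\Gamma/\sigma+1}$, and $\chi$ is sharp. The Chebyshev and conjugate gradient iterations for the associated normal equations therefore converge with the factor $q=(\chi-1)/(\chi+1)$. In the worst case over such matrices of all orders, no deterministic method that alternately applies functions of $H$ and of $S$ to a bounded number of vectors has a smaller factor per alternation. As $\Gamma/\sigma\to\infty$, lowering $\gamma$ from $\sigma$ to zero only doubles the optimal number of alternations per digit.

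**Keywords** Singular linear system · Positive semidefinite matrix · Hermitian and skew-Hermitian splitting · Condition number · Krylov subspace method · Lower bound

**Mathematics Subject Classification** 65F08 · 65F10 · 65F35

## 1 Introduction

This paper concerns the system of linear equations

$$Ax=b,\qquad A\in\mathbf C^{n\times n},\quad x,b\in\mathbf C^n, \tag{1.1}$$

where $A\ne0$ may be singular. We write

$$H=\tfrac12(A+A^*),\qquad S=\tfrac12(A-A^*),$$

and assume throughout that $A$ is *positive semidefinite*, meaning that $H\succeq0$. For a shift $\alpha>0$, the HSS iteration of Bai, Golub and Ng [4] is

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+b.\end{cases}$$

When the spectrum of $H$ lies in $[\gamma,\Gamma]$ with $\gamma>0$, the choice $\alpha=\sqrt{\gamma\Gamma}$ gives a convergence factor of at most

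$$\frac{\sqrt{\Gamma/\gamma}-1}{\sqrt{\Gamma/\gamma}+1} \tag{1.2}$$

for every $S$ [4]. When $A$ is nonsingular and $H$ is singular, Bai, Golub and Li [3] showed that the iteration converges exactly when $\mathrm{null}(H)$ contains no eigenvector of $S$.

When $A$ is singular, Bai [2] proved semi-convergence under the *null-space condition*

$$\mathrm{null}(A)=\mathrm{null}(H). \tag{1.3}$$

He also extended (1.2), with $\gamma$ the smallest nonzero eigenvalue of $H$, to this case and to HSS-preconditioned GMRES. Condition (1.3) is restrictive: it excludes every saddle-point matrix with a zero $(2,2)$ block and a nonzero coupling block. It is natural to ask how much speed is lost without it.

Related work includes eigenvalue estimates for HSS-preconditioned saddle-point matrices [5,17] and multistep HSS preconditioning of singular systems [13]. Unequal shifts have been studied for positive definite $H$ [10,11]. Chen and Wei [6] obtain a rate of the order of (1.2) without solves with $H$, again for $\gamma>0$. Rates of optimal order are known for first-order saddle-point methods, and they involve the norm of the coupling block; see [12] and its references. We know of no earlier sharp estimate for general positive semidefinite $A$ that is independent of both $\|S\|$ and the small eigenvalues of $H$.

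In this paper we answer the question in terms of one more quantity, a lower bound $\sigma$ for the nonzero singular values of $A$. Let $[\gamma,\Gamma]$ contain the spectrum of $H$ on $\mathrm{range}(A)$, so that $\gamma=0$ if (1.3) fails. Define

$$s=\max\Big\{\sqrt{\gamma\Gamma},\ \sqrt{(\Gamma+\sigma)(\sigma-\gamma)}\Big\},\qquad \zeta=\frac{s(\Gamma-\gamma)}{s^2+\gamma\Gamma}, \tag{1.4}$$

$$\chi=\zeta+\sqrt{1+\zeta^2},\qquad q=\frac{\chi-1}{\chi+1}. \tag{1.5}$$

We prove that $\chi$ is the smallest worst-case condition number obtainable by applying the two HSS factors on opposite sides of $A$ (Theorems 3.3 and 5.1). We then prove that $q$ is the optimal worst-case factor per sweep for deterministic methods built from functions of $H$ and of $S$ (Theorem 5.3). It is attained by a three-term recurrence that uses the HSS factors and their adjoints. Even when (1.3) holds, $q$ is strictly smaller than (1.2) as soon as $\sigma\ge2\gamma$. We also obtain a square-root bound for restarted GMRES with two-sided preconditioning and a single shift (Theorem 4.2).

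## 2 Notations and preliminaries

All norms are Euclidean unless marked otherwise, and $A^\dagger$ is the Moore–Penrose inverse. We write $\mathrm{cond}(B)$ for the ratio of the largest to the smallest nonzero singular value of $B$.

If $Ax=0$, then $x^*Hx=0$, and hence $Hx=Sx=0$ [2, Lemma 3.1]. The same holds for $A^*$. Thus $\mathrm{range}(A)=\mathrm{null}(A)^\perp$, and both subspaces are invariant under $H$ and $S$.

Fix numbers with

$$0\le\gamma<\Gamma,\qquad \sigma>0,\qquad \sigma\ge\gamma .$$

Let $\mathcal A(\gamma,\Gamma,\sigma)$ be the class of nonzero positive semidefinite matrices $A$, of any order, such that

$$\gamma\|x\|^2\le x^*Hx\le\Gamma\|x\|^2,\qquad \|Ax\|\ge\sigma\|x\|\qquad\text{for all }x\in\mathrm{range}(A).$$

Every positive semidefinite $A$ with $H\ne0$ belongs to $\mathcal A(0,\|H\|,\|A^\dagger\|^{-1})$. One can take $\gamma>0$ exactly when (1.3) holds.

We remark that (1.3) is stated in [2, Theorem 3.4] to be necessary as well as sufficient for semi-convergence, but only the sufficiency holds. Indeed,

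$$\begin{pmatrix}1&1\\-1&0\end{pmatrix}\oplus0$$

violates (1.3), while its first block satisfies the criterion of [3]. The stationary iteration does need some condition, since its iteration matrix is unitary when $H=0$.

Put $\kappa=\Gamma/\sigma$. From $s^2+\gamma\Gamma\ge\sigma(\Gamma-\gamma+\sigma)$ we obtain $\zeta^2\le(\Gamma-\gamma)^2/(s^2+\gamma\Gamma)\le\kappa$. Therefore

$$\chi\le\sqrt\kappa+\sqrt{\kappa+1}. \tag{2.1}$$

To define the shifts, let $\psi_0=\arctan(\gamma/s)$ and $\psi_1=\arctan(s/\Gamma)$, and set

$$\tau=\tan\frac{\psi_1+\psi_0}{2},\qquad t=\tan\frac{\psi_1-\psi_0}{2}.$$

Then $0\le t\le\tau<1$, and $t=0$ exactly when $s^2=\gamma\Gamma$. The addition formulas and $\cot(\psi_0+\psi_1)=\zeta$ give

$$\frac\gamma s=\frac{\tau-t}{1+\tau t},\qquad \frac\Gamma s=\frac{1-\tau t}{\tau+t},\qquad \tau=\frac1\chi,\qquad q=\frac{1-\tau}{1+\tau}. \tag{2.2}$$

From now on,

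$$\alpha=s\,\frac{1+t}{1-t},\qquad \beta=s\sqrt{\frac{1+t^2-2\tau t}{1+t^2+2\tau t}},\qquad \nu=\frac{(1-t)\sqrt{1+t^2+2\tau t}}{s(1+\tau)(1+t^2)}, \tag{2.3}$$

and the preconditioned matrix is

$$B=(\alpha I+H)^{-1}A(\beta I+S)^{-1}. \tag{2.4}$$

It has the same range and null space as $A$. For $t=0$ we recover the classical values $\alpha=\beta=\sqrt{\gamma\Gamma}$ and $\chi=\sqrt{\Gamma/\gamma}$.

Dividing $A,\gamma,\Gamma,\sigma$ by $s$ leaves $\tau,t,\chi,q$ unchanged, and multiplies $B$ and $\nu$ by $s$. **In all proofs we therefore assume $s=1$.**

## 3 The conditioning of the HSS-preconditioned matrix

We begin by translating the bound on the singular values of $A$ into an inequality for $H$ and $S$. For $\delta=0$ it is a Schur complement criterion of the kind used for operators with spectral gaps [7].

**Lemma 3.1** *Let $A$ be positive semidefinite, $\delta\ge0$ and $\eta=\sqrt{\sigma^2+\delta^2}$. Then $A^*A\succeq\sigma^2I$ if and only if*

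$$H+(S-\delta I)^*(\eta I+H)^{-1}(S-\delta I)\succeq\eta I. \tag{3.1}$$

*Proof* Let $\lambda=\eta+\delta$, $K=\eta I+H$ and $X=\lambda I+A=K+\delta I+S$. Then $X$ is nonsingular and $\lambda^2+\sigma^2=2\lambda\eta$, so

$$X^*X-2\lambda K=A^*A-\sigma^2I.$$

The inequality $X^*X\succeq2\lambda K$ is equivalent to $I\succeq2\lambda X^{-*}KX^{-1}$. On taking inverses, it is equivalent to $XK^{-1}X^*\succeq2\lambda I$. Since

$$XK^{-1}X^*=K+2\delta I+(S-\delta I)^*K^{-1}(S-\delta I),$$

this is (3.1). □

For scalars or vectors $x,u$, and for $h\ge0$, define

$$a=\frac{\alpha u+x}{\sqrt{1+\alpha^2}},\qquad d=\frac{u-\alpha x}{\sqrt{1+\alpha^2}},\qquad \ell(h)=\frac{\alpha h-1}{\alpha+h}.$$

Then

$$a-\ell(h)d=\sqrt{1+\alpha^2}\;\frac{u+hx}{\alpha+h}. \tag{3.2}$$

With $s=1$, substitution of (2.2) and (2.3) gives $1+\alpha^2=2(1+t^2)/(1-t)^2$ and

$$\alpha+\gamma=\frac{(1+\tau)(1+t^2)}{(1-t)(1+\tau t)},\qquad \alpha+\Gamma=\frac{(1+\tau)(1+t^2)}{(1-t)(\tau+t)}, \tag{3.3}$$

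$$\ell(\gamma)=-q,\qquad \ell(\Gamma)=q,\qquad \ell'(h)=\frac{1+\alpha^2}{(\alpha+h)^2}>0. \tag{3.4}$$

The following scalar inequality is the main step.

**Lemma 3.2** *Let $s=1$ and $t>0$. There are constants $\delta>0$, $C>0$ and $\mu\in\mathbf R$ such that, with $\eta=\sqrt{\sigma^2+\delta^2}$,*

$$|a-\ell(h)d|^2-\tau^2(1+q)\big(|a|^2+q|d|^2\big)\ \ge\ C\Big[(h-\eta)|x|^2+\frac{|u-\delta x|^2}{\eta+h}+2\mu\,\mathrm{Re}(\bar xu)\Big]$$

*for all $h\in[\gamma,\Gamma]$ and all $x,u\in\mathbf C$.*

*Proof* All coefficients are real, so it suffices to consider real $x,u$.

*Step 1. Choice of the constants.* Since $t>0$, we have $(\Gamma+\sigma)(\sigma-\gamma)=1>\gamma\Gamma$. Put

$$\omega=\sigma-\gamma=\frac1{\Gamma+\sigma},\qquad \varepsilon=\frac t\omega .$$

Then

$$\frac1\omega-\omega=\Gamma+\gamma,\qquad \frac1t-t=2\cot(\psi_1-\psi_0)=\frac{2(\Gamma+\gamma)}{1-\gamma\Gamma},\qquad \frac1{\tau+t}-(\tau+t)\le\Gamma .$$

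The function $y\mapsto1/y-y$ is decreasing for $y>0$, so $t<\omega\le\tau+t$. In particular, $0<\varepsilon<1$.

As $\gamma\le\tau-t$, we also have $\sigma\le2\tau$, and hence

$$\varepsilon=t(\Gamma+\sigma)\le\frac{t\,(1+\tau t+2\tau^2)}{\tau+t}.$$

The product $(1+\tau t+2\tau^2)(1-\tau^2)$ is at most $1+\tau(\tau+t)$. It is also at most $\frac98(1+\tau t)$, because $(1+2\tau^2)(1-\tau^2)\le\frac98$. Consequently,

$$\varepsilon(1-\tau^2)\le\frac12+\tau t,\qquad \varepsilon(1-\tau^2)\le\frac98\cdot\frac{t(1+\tau t)}{\tau+t}. \tag{3.5}$$

Now choose

$$\delta=\frac{2\sigma\varepsilon}{1-\varepsilon^2},\qquad \eta=\frac{\sigma(1+\varepsilon^2)}{1-\varepsilon^2},\qquad \mu=\frac{1+\varepsilon^2}{2\varepsilon},\qquad c=\frac{2\varepsilon(1+t^2)}{1-\varepsilon^2}.$$

These numbers satisfy $\eta^2=\sigma^2+\delta^2$ and

$$\eta=\sigma+\varepsilon\delta,\qquad \delta=\varepsilon(\eta+\sigma),\qquad \omega-\mu t=t(\mu-\varepsilon),\qquad c(\mu-\varepsilon)=1+t^2. \tag{3.6}$$

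Define quadratic forms in $(x,u)$ by

$$F_h=\frac{1+t^2}{2q}\Big[(a-\ell(h)d)^2-\tau^2(1+q)(a^2+qd^2)\Big],$$

$$\Psi_h=c\Big[(h-\eta)x^2+\frac{(u-\delta x)^2}{\eta+h}+2\mu xu\Big],\qquad Q_h=F_h-\tau\Psi_h .$$

We identify each form with its symmetric $2\times2$ matrix. The lemma follows, with $C=2q\tau c/(1+t^2)$, once we show that $Q_h\succeq0$ on $[\gamma,\Gamma]$.

*Step 2. The endpoints.* Let $p=u-tx$ and $r=x+tu$. These linear forms vanish at $z_0=(1,t)$ and $z_1=(-t,1)$, respectively, and

$$a+d=\sqrt{\frac2{1+t^2}}\;p,\qquad a-d=\sqrt{\frac2{1+t^2}}\;r .$$

The identity $(a\pm qd)^2-\tau^2(1+q)(a^2+qd^2)=q(a\pm d)^2+2q\tau(a^2-d^2)$ yields

$$F_\gamma=p^2+2\tau pr,\qquad F_\Gamma=r^2+2\tau pr. \tag{3.7}$$

Write $g=(u-\delta x)/(\eta+h)$. Then

$$\tfrac12\nabla\Psi_h=c\,\big((h-\eta)x-\delta g+\mu u,\ \ g+\mu x\big),\qquad \partial_h\Psi_h=c\,(x^2-g^2). \tag{3.8}$$

By (3.6), $g=-\varepsilon$ at $h=\gamma$, $(x,u)=z_0$, and $g=\omega$ at $h=\Gamma$, $(x,u)=z_1$. Using (3.6) again,

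$$\tfrac12\nabla\Psi_\gamma(z_0)=c\,(\mu t-\omega,\ \mu-\varepsilon)=(1+t^2)(-t,1)=\nabla(pr)(z_0),$$

$$\tfrac12\nabla\Psi_\Gamma(z_1)=c\,(\mu-\varepsilon,\ \omega-\mu t)=(1+t^2)(1,t)=\nabla(pr)(z_1).$$

Hence $\Psi_\gamma=2pr+c_0p^2$ and $\Psi_\Gamma=2pr+c_1r^2$ for some real $c_0,c_1$. Comparing the coefficients of $u^2$ gives

$$c_0=\frac c{\eta+\gamma}-2t,\qquad c_1t^2=\frac c{\eta+\Gamma}-2t .$$

We claim that $\tau c_0<1$ and $\tau c_1<1$. First,

$$(1-\varepsilon^2)(\eta+\gamma)=2\gamma+\omega(1+\varepsilon^2)\ge2(\gamma+t)=\frac{2\tau(1+t^2)}{1+\tau t},$$

so $\tau c_0\le\varepsilon(1+\tau t)-2\tau t<1$. Next, by (2.2),

$$\omega(1-\varepsilon^2)(\eta+\Gamma)=1+t^2-\varepsilon t(\Gamma-\gamma)=(1+t^2)(1-\xi),\qquad \xi=\frac{\varepsilon t(1-\tau^2)}{(\tau+t)(1+\tau t)} .$$

Thus $\xi<1$ and $c_1=2\xi/(t(1-\xi))$, so $\tau c_1<1$ is equivalent to $\xi(2\tau+t)<t$. By (3.5) and $t\le\tau$,

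$$\xi(2\tau+t)\le\frac{9t}8\cdot\frac{t(2\tau+t)}{(\tau+t)^2}\le\frac{9t}8\cdot\frac34<t .$$

This proves the claim. With (3.7), we conclude that

$$Q_\gamma=(1-\tau c_0)p^2,\qquad Q_\Gamma=(1-\tau c_1)r^2$$

are positive semidefinite of rank one, with null vectors $z_0$ and $z_1$.

*Step 3. The derivatives at the endpoints.* At $z_0$ we have $d=-a$, and at $z_1$ we have $d=a$. In both cases $a^2=(1+t^2)/2$. From (3.3), (3.4) and (3.8),

$$\partial_hQ_h(z_0)\big|_{h=\gamma}=2\tau(1+t^2)\Big[\frac{(1+\tau t)^2}{(1+\tau)(1-\tau^2)}-\varepsilon\Big],$$

$$\partial_hQ_h(z_1)\big|_{h=\Gamma}=-2\tau(1+t^2)\Big[\frac{(\tau+t)^2}{(1+\tau)(1-\tau^2)}-t\omega\Big].$$

The first bracket is positive, because (3.5) gives $\varepsilon(1-\tau^2)(1+\tau)<1+2\tau t$. The second is positive, because $t\omega\le(\tau+t)^2/2$ and $(1+\tau)(1-\tau^2)<2$.

At a symmetric $2\times2$ matrix $Q$ of rank one with null vector $z$, one has $(\det Q)'=\mathrm{tr}(Q)\,z^TQ'z/\|z\|^2$. Therefore $\det Q_h$ has a positive derivative at $\gamma$ and a negative derivative at $\Gamma$.

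*Step 4. The interior.* By (3.2),

$$Q_h=Q^\circ+\frac{c_2}{(\alpha+h)^2}(u+hx)^2-\frac{\tau c}{\eta+h}(u-\delta x)^2-\tau c\,h\,x^2 ,$$

where $c_2>0$, and $Q^\circ$ is independent of $h$ and has a negative coefficient of $u^2$. A determinant is affine in the coefficient of each rank-one summand. Hence

$$P(h)=(\alpha+h)^2(\eta+h)\det Q_h$$

is a polynomial. As $h\to\infty$, we have $\det Q_h=\tau c\,|Q^\circ_{22}|\,h+O(1)$. So $P$ has degree four and a positive leading coefficient.

By Step 2, $P(h)=(h-\gamma)(\Gamma-h)P_2(h)$, where $P_2$ is a concave quadratic. By Step 3, $P_2$ is positive at $\gamma$ and $\Gamma$, and hence between them. Thus $\det Q_h>0$ on $(\gamma,\Gamma)$. Since $\mathrm{tr}\,Q_\gamma>0$, continuity shows that $Q_h$ is positive definite there. □

With Lemmas 3.1 and 3.2 we can bound the singular values of $B$.

**Theorem 3.3** *Let $A\in\mathcal A(\gamma,\Gamma,\sigma)$, and let $\alpha,\beta,\nu$ and $B$ be given by (2.3) and (2.4). Then the nonzero singular values of $B$ lie in $[\nu/\chi,\ \nu]$. In particular, $\mathrm{cond}(B)\le\chi$.*

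*Proof* Restrict all matrices to $\mathrm{range}(A)$. For a vector $x$, put $u=Sx$, so that $\mathrm{Re}(x^*u)=0$. By (3.2) and the identity $\beta^2=(1+q\alpha^2)/(\alpha^2+q)$,

$$\begin{aligned}\|a-\ell(H)d\|^2&=(1+\alpha^2)\,\|(\alpha I+H)^{-1}Ax\|^2,\\ \|a\|^2+q\|d\|^2&=\frac{\alpha^2+q}{1+\alpha^2}\,\|(\beta I+S)x\|^2 .\end{aligned}$$

Since $\nu^2=(1+q)(\alpha^2+q)/(1+\alpha^2)^2$, the assertion is equivalent to

$$\tau^2(1+q)\big(\|a\|^2+q\|d\|^2\big)\le\|a-\ell(H)d\|^2\le(1+q)\big(\|a\|^2+q\|d\|^2\big). \tag{3.9}$$

By (3.4), $\|\ell(H)\|\le q$. The middle term is thus at most $(\|a\|+q\|d\|)^2$, and the Cauchy–Schwarz inequality gives the upper bound.

If $t=0$, then $\alpha=1$ and $\|a\|=\|d\|$. The middle term is at least $(1-q)^2\|a\|^2$, which is the lower bound. This case is the classical contraction argument of [4].

If $t>0$, apply Lemma 3.2 to the coordinates of $x$ and $u$ in an orthonormal eigenbasis of $H$, and sum. The middle term of (3.9) exceeds the left term by at least

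$$C\,x^*\big[H-\eta I+(S-\delta I)^*(\eta I+H)^{-1}(S-\delta I)\big]x .$$

This is nonnegative by Lemma 3.1. □

By (2.1), every positive semidefinite $A$ with $H\neq0$ therefore admits shifts for which

$$\mathrm{cond}(B)\le2\sqrt{1+\|H\|\,\|A^\dagger\|}\le2\sqrt{1+\mathrm{cond}(A)} .$$

The usual HSS preconditioner has a single shift, and this costs little. Let

$$L=(\beta I+H)^{-1}(\beta I-H)(\beta I-S)(\beta I+S)^{-1}.$$

This matrix is similar to the HSS iteration matrix with shift $\beta$. It satisfies $\|L\|\le1$ and

$$I-L=2\beta(\beta I+H)^{-1}A(\beta I+S)^{-1}.$$

**Corollary 3.4** *For $A\in\mathcal A(\gamma,\Gamma,\sigma)$ and $\beta$ as in (2.3), the nonzero singular values of $I-L$ lie in $[2/(\chi+2),\,2]$. Hence $\mathrm{cond}(I-L)\le\chi+2$.*

*Proof* The upper bound follows from $\|L\|\le1$. Since $\beta\le\alpha$, the function $(\alpha+h)/(\beta+h)$ is nonincreasing. By Theorem 3.3 and (3.3), the nonzero singular values are at least

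$$2\beta\,\frac{\alpha+\Gamma}{\beta+\Gamma}\,\tau\nu=2\tau\Big[\frac{\tau+t}{\sqrt{1+t^2+2\tau t}}+\frac{1-\tau t}{\sqrt{1+t^2-2\tau t}}\Big]^{-1}.$$

The two fractions in the bracket are at most $2\tau$ and $1$. This gives the lower bound $2\tau/(1+2\tau)=2/(\chi+2)$. □

## 4 The semi-convergence of Krylov subspace methods

Consider the normal equations

$$B^*By=B^*(\alpha I+H)^{-1}b,\qquad x=(\beta I+S)^{-1}y. \tag{4.1}$$

A related symmetrization for positive definite $H$, namely $A^*H^{-1}A$, was proposed in [9]. We measure residuals in the norm

$$\|v\|_\alpha=\|(\alpha I+H)^{-1}v\| .$$

By (3.3), $(\alpha+\Gamma)/(\alpha+\gamma)=(1+\tau t)/(\tau+t)\le\chi$. On $\mathrm{range}(A)$, relative residuals in this norm and in the Euclidean norm therefore differ by a factor of at most $\chi$.

**Theorem 4.1** *Let $A\in\mathcal A(\gamma,\Gamma,\sigma)$, $b\in\mathbf C^n$ and $x_\star=A^\dagger b$. Starting from zero, apply to (4.1) either the conjugate gradient method or the Chebyshev iteration for the interval $[\nu^2/\chi^2,\nu^2]$. Then $x^{(k)}\to x_\star$, and*

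$$\|A(x^{(k)}-x_\star)\|_\alpha\le\frac{2q^k}{1+q^{2k}}\,\|Ax_\star\|_\alpha . \tag{4.2}$$

*Proof* The component of $b$ in $\mathrm{null}(A)$ does not affect (4.1), and all iterates lie in $\mathrm{range}(A)$. We may thus restrict to that space and replace $b$ by $Ax_\star$.

The residual $(\alpha I+H)^{-1}(b-Ax^{(k)})$ has the form $\pi(BB^*)(\alpha I+H)^{-1}b$, where $\deg\pi\le k$ and $\pi(0)=1$. By Theorem 3.3, the spectrum of $BB^*$ lies in the stated interval. The normalized Chebyshev polynomial has maximum modulus $2q^k/(1+q^{2k})$ there [16]. The conjugate gradient method minimizes the same residual over all such $\pi$. □

No adjoints are needed if only the order of the rate matters. The next proof uses restarted averaging, a device familiar from primal-dual methods [1].

**Theorem 4.2** *Let $A\in\mathcal A(\gamma,\Gamma,\sigma)$ and $b\in\mathrm{range}(A)$. Apply GMRES$(m)$ to the two-sided preconditioned system*

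$$(I-L)y=2\beta(\beta I+H)^{-1}b,\qquad x=(\beta I+S)^{-1}y .$$

*For every $m\ge1$ and every initial vector, each cycle multiplies the residual norm of this system by at most*

$$\min\Big\{\frac{\chi+2}{m+1},\ \Big(1-\frac1{(\chi+2)^2}\Big)^{m/2}\Big\}.$$

*In particular, each cycle at least halves the residual if $m\ge2\chi+3$.*

*Proof* Every residual $v$ lies in $\mathrm{range}(A)$, on which $I-L$ is nonsingular. A cycle does at least as well as any $\pi(L)v$ with $\deg\pi\le m$ and $\pi(1)=1$.

For $\pi(z)=(1+z+\dots+z^m)/(m+1)$ we have $\|(I-L)\pi(L)v\|\le2\|v\|/(m+1)$. Corollary 3.4 then gives the first bound. For the second, take $\pi(z)=((1+z)/2)^m$ and combine Corollary 3.4 with

$$\|\tfrac12(I+L)v\|^2\le\|v\|^2-\tfrac14\|(I-L)v\|^2 .\qquad\square$$

## 5 Optimality of the semi-convergence factor

Suppose that $\gamma I\preceq H\preceq\Gamma I$ and $S^2=-s^2I$. By (1.4),

$$H+S^*(\sigma I+H)^{-1}S\succeq\Big(\gamma+\frac{s^2}{\sigma+\Gamma}\Big)I\succeq\sigma I .$$

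Lemma 3.1 with $\delta=0$ shows that $H+S$ is nonsingular and belongs to $\mathcal A(\gamma,\Gamma,\sigma)$. Our extremal examples are of this form.

We first show that neither other shifts nor other functions of $H$ and $S$ can improve Theorem 3.3.

**Theorem 5.1** *The matrix $A=\begin{pmatrix}\Gamma&s\\-s&\gamma\end{pmatrix}$ belongs to $\mathcal A(\gamma,\Gamma,\sigma)$. Whenever $f(H)$ and $g(S)$ are nonsingular, $\mathrm{cond}\big(f(H)Ag(S)\big)\ge\chi$.*

*Proof* Membership was shown above. Let $Y=f(H)Ag(S)$. The matrix $H$ is diagonal. The unit eigenvectors of $S$, for the eigenvalues $\pm\imath s$, have entries of modulus $1/\sqrt2$. Applying $Y$ to these eigenvectors, we find its Frobenius norm:

$$\begin{aligned}\|Y\|_F^2&=\tfrac12\big(|f(\Gamma)|^2(\Gamma^2+s^2)+|f(\gamma)|^2(\gamma^2+s^2)\big)\big(|g(\imath s)|^2+|g(-\imath s)|^2\big)\\ &\ge2\,|\det f(H)\det g(S)|\sqrt{(\Gamma^2+s^2)(\gamma^2+s^2)} .\end{aligned}$$

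Since $\det A=s^2+\gamma\Gamma$, it follows that

$$\mathrm{cond}(Y)+\frac1{\mathrm{cond}(Y)}=\frac{\|Y\|_F^2}{|\det Y|}\ge2\sqrt{1+\zeta^2}=\chi+\frac1\chi .\qquad\square$$

We now consider general deterministic methods that know $b,\gamma,\Gamma,\sigma$ and access $A$ only through queries.

- An *$H$-query* submits a vector $v$ and a scalar function $f$, and receives $f(H)v$. An *$S$-query* is defined in the same way. Products and shifted solves are special cases.
- A *sweep* is a sequence of $H$-queries followed by a sequence of $S$-queries.
- A *$k$-sweep method* makes at most $k$ sweeps and then outputs a vector. Its total number of queries must have a bound independent of $A$, $b$ and $n$.

Queries and output may depend in any way on earlier answers. Starting from zero, $k$ HSS steps with arbitrary shifts need $k$ sweeps, and $k$ steps of HSS-preconditioned GMRES need at most $k+1$.

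The Chebyshev iteration of Theorem 4.1 needs one sweep per step. Its next iterate is a predetermined linear combination of $x^{(j)}$, $x^{(j-1)}$ and

$$z=(\beta^2I-S^2)^{-1}(Hv-Sv),\qquad v=(\alpha I+H)^{-2}\big(b-Hx^{(j)}-Sx^{(j)}\big).$$

Given $Sx^{(j)}$, three $H$-queries produce $Hx^{(j)}$, $v$ and $Hv$. Three $S$-queries then produce $Sv$, $z$ and $Sx^{(j+1)}$.

For the lower bound we use a chain of subspaces that are alternately invariant under $H$ and $S$. Chains of this kind appear in lower bounds for proximal methods [18]. The exact constant comes from Egerváry's finite unitary dilation [8].

**Lemma 5.2** *For each $k\ge1$ there are a nonsingular $A_0=H_0+S_0\in\mathcal A(\gamma,\Gamma,\sigma)$ of order $4k+2$, a vector $b_0\ne0$, and subspaces*

$$b_0\in\mathcal U_1\subseteq\mathcal V_1\subseteq\mathcal U_2\subseteq\dots\subseteq\mathcal U_k\subseteq\mathcal V_k$$

*such that each $\mathcal U_j$ is $H_0$-invariant, each $\mathcal V_j$ is $S_0$-invariant, and*

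$$\|b_0-A_0x\|_\alpha\ge q^k\|b_0\|_\alpha\qquad\text{for all }x\in\mathcal V_k .$$

*Proof* On the standard basis $e_0,\dots,e_{2k}$, define a real orthogonal matrix $U$ by

$$Ue_0=qe_0+\sqrt{1-q^2}\,e_1,\qquad Ue_j=e_{j+1}\ \ (1\le j<2k),\qquad Ue_{2k}=\sqrt{1-q^2}\,e_0-qe_1 .$$

Then $e_0^*U^je_0=q^j$ for $0\le j\le2k$. Put

$$J=\begin{pmatrix}0&-U^*\\-U&0\end{pmatrix},\qquad S_0=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad H_0=\frac{\Gamma+\gamma}2I+\frac{\Gamma-\gamma}2J,\qquad b_0=(\alpha I+H_0)\begin{pmatrix}e_0\\0\end{pmatrix}.$$

Since $J=J^*$, $J^2=I$ and $S_0^2=-I$, the matrix $A_0$ is nonsingular and lies in the class. With $\mathcal L(i,j)=\mathrm{span}\{U^le_0: i\le l\le j\}$, the subspaces

$$\mathcal U_j=\mathcal L(1-j,j-1)\oplus\mathcal L(2-j,j),\qquad \mathcal V_j=\mathcal L(1-j,j)\oplus\mathcal L(1-j,j)$$

have the stated inclusions and invariances.

By (3.4), $\ell(H_0)=qJ$. For $u=S_0x$ we have $d=S_0a$. So (3.2) gives

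$$(\alpha I+H_0)^{-1}A_0x=(I-qJS_0)y,\qquad y=\frac{(I+\alpha S_0)x}{1+\alpha^2},$$

where $JS_0=U^{-1}\oplus(-U)$.

Let $x\in\mathcal V_k$. Then $y\in\mathcal V_k$, and its first block is $\sum_{l=1-k}^ky_lU^le_0$ for some scalars $y_l$. The first block of $(\alpha I+H_0)^{-1}(b_0-A_0x)$ is therefore $U^{-k}\pi(U)e_0$, where

$$\pi(z)=z^k-(z-q)\sum_{l=1-k}^ky_lz^{l+k-1}.$$

This polynomial has degree at most $2k$. Hence

$$\|b_0-A_0x\|_\alpha\ge\|\pi(U)e_0\|\ge|e_0^*\pi(U)e_0|=|\pi(q)|=q^k .$$

Finally, $\|b_0\|_\alpha=1$. □

**Theorem 5.3** *For $k\ge1$, let*

$$\mathcal E_k=\inf\ \sup\ \frac{\|b-Ax\|_\alpha}{\|b\|_\alpha},$$

*where the infimum is over deterministic $k$-sweep methods with output $x$, and the supremum is over $A\in\mathcal A(\gamma,\Gamma,\sigma)$ and $0\ne b\in\mathrm{range}(A)$. Then*

$$q^k\le\mathcal E_k\le\frac{2q^k}{1+q^{2k}} .$$

*Thus $\mathcal E_k^{1/k}\to q$. The limit is the same for Euclidean residuals, and also when $A$ is required to be singular.*

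*Proof* The Chebyshev iteration gives the upper bound. For the lower bound we use the standard resisting-oracle argument [14].

Fix a method making at most $N$ queries. Let $\widehat A$ be the direct sum of $N+2$ copies of $A_0$, numbered $0,\dots,N+1$, and one zero block of order one. Give the method the right-hand side $b=(b_0,0,\dots,0)$.

We build an isometry $W$ on a growing subspace $\mathcal D$, starting from $\mathcal D=\mathrm{span}\{b\}$ and $Wb=b$. After $j$ queries we maintain

$$W\mathcal D\subseteq\mathcal W\oplus(\mathbf C^{4k+2})^j\oplus\{0\}. \tag{5.1}$$

Here $\mathcal W=\mathcal U_i$ during the $H$-queries of sweep $i$, and $\mathcal W=\mathcal V_i$ during its $S$-queries. Query $j+1$, with vector $v$ and function $f$, is handled as follows.

1. If $v\notin\mathcal D$, extend $W$ by mapping the normalized component of $v$ orthogonal to $\mathcal D$ to a unit vector in copy $j+1$. By (5.1), $W$ remains isometric.
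2. Compute $\widehat v=f(\widehat H)Wv$ or $\widehat v=f(\widehat S)Wv$, as requested.
3. If $\widehat v\notin W\mathcal D$, extend $W$ by mapping some unit vector orthogonal to $\mathcal D$ to the normalized component of $\widehat v$ orthogonal to $W\mathcal D$.
4. Answer $W^{-1}\widehat v$.

The invariances in Lemma 5.2 preserve (5.1). At the end, apply item 1 to the output $x$, extend $W$ to a unitary matrix, and put $A=W^*\widehat AW$.

This matrix is singular, belongs to the class, and is consistent with every answer. Also $b\in\mathrm{range}(A)$. Block $0$ of $Wx$ lies in $\mathcal V_k$, so Lemma 5.2 gives $\|b-Ax\|_\alpha\ge q^k\|b\|_\alpha$. The statement on Euclidean residuals follows from the norm comparison in Sect. 4. □

We can now compare $q$ with the classical factor and answer the question of the introduction.

**Corollary 5.4** *The optimal factor $q$ of Theorem 5.3 has the following properties.*

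(a) *Let $\gamma>0$. If $(\Gamma+\sigma)(\sigma-\gamma)\le\gamma\Gamma$, then $q$ equals (1.2). Otherwise $q$ is strictly smaller, and this is always the case when $\sigma\ge2\gamma$.*

(b) *If $\gamma=0$, then $q=\big(\sqrt{\kappa^2+\kappa+1}-\sqrt{\kappa+1}\big)/\kappa$.*

(c) *Let $\kappa\to\infty$ with $\rho=\gamma/\sigma\in[0,1]$ fixed. Then*

$$\frac1{\ln(1/q)}\sim\begin{cases}\sqrt{(1-\rho)\kappa},&0\le\rho\le\frac12,\\[2pt] \frac12\sqrt{\kappa/\rho},&\frac12\le\rho\le1 .\end{cases}$$

*Proof* For $\gamma>0$, the function $s\mapsto s/(s^2+\gamma\Gamma)$ has its unique maximum at $s=\sqrt{\gamma\Gamma}$. Since $q$ increases with $\zeta$, this proves (a). By (1.5), $\ln(1/q)=\operatorname{arsinh}(1/\zeta)$. Parts (b) and (c) follow on substituting (1.4); for $\gamma=0$ one has $\zeta=\kappa/\sqrt{\kappa+1}$. □

Thus the most favourable case of (1.3), $\gamma=\sigma$, needs asymptotically $\frac12\sqrt\kappa$ sweeps per factor $e$. Without any null-space condition, the number is $\sqrt\kappa$.

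## 6 Two examples

Consider first the saddle-point matrix

$$A=\begin{pmatrix}D&E\\-E^*&0\end{pmatrix},\qquad \lambda I\preceq D\preceq\Gamma I,\quad\lambda>0,$$

where $E\ne0$ may be rank deficient and has smallest nonzero singular value $\sigma_E$. Here $\mathrm{null}(A)=\{0\}\oplus\mathrm{null}(E)$, so (1.3) fails. We have

$$H+S^*(\sigma I+H)^{-1}S=(D+\sigma^{-1}EE^*)\oplus E^*(\sigma I+D)^{-1}E .$$

Lemma 3.1, applied on $\mathrm{range}(A)$, shows that $A\in\mathcal A(0,\Gamma,\sigma)$ whenever $\sigma\le\lambda$ and $\sigma(\sigma+\Gamma)\le\sigma_E^2$. This agrees with the estimate of Rusten and Winther [15]. The largest such $\sigma$ gives

$$s=\min\big\{\sigma_E,\sqrt{\lambda(\lambda+\Gamma)}\big\},\qquad \chi\le1+\frac{2\Gamma}{s}\le1+2\max\Big\{\frac\Gamma{\sigma_E},\sqrt{\frac\Gamma\lambda}\Big\}.$$

The bound does not depend on $\|E\|$.

Next consider the periodic convection-diffusion matrix of [2, Sect. 6],

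$$(Ax)_i=-(c_{i-\frac12}-R_e)x_{i-1}+(c_{i-\frac12}+c_{i+\frac12})x_i-(c_{i+\frac12}+R_e)x_{i+1}.$$

We take all indices modulo $n\ge3$, including those of the coefficients, and assume $0<c_{\min}\le c_{i+\frac12}\le c_{\max}$ and $R_e>0$. Put $w_i=x_{i+1}-x_i$ and $\Lambda=\mathrm{diag}(c_{i+\frac12})$. Then $x^*Hx=w^*\Lambda w$, so (1.3) holds and we may take $\Gamma=4c_{\max}$.

Since $(Ax)_i=(c_{i-\frac12}-R_e)w_{i-1}-(c_{i+\frac12}+R_e)w_i$,

$$\|Ax\|\ge\|(\Lambda+R_eI)w\|-\|(\Lambda-R_eI)w\|\ge\frac{2R_e\,c_{\min}}{c_{\max}+R_e}\|w\| .$$

The last step uses that the squares of the two norms differ by $4R_e\,w^*\Lambda w$. For $x$ orthogonal to the constant vectors, $\|w\|\ge2\sin(\pi/n)\|x\|$. Our results therefore apply with $\gamma=0$ and

$$\kappa=\frac{c_{\max}}{c_{\min}}\cdot\frac{1+c_{\max}/R_e}{\sin(\pi/n)} .$$

For fixed $c_{\min}$, $c_{\max}$ and mesh Reynolds number $R_e$, the methods of Theorem 4.1 need $O(\sqrt n)$ sweeps per digit. So does GMRES$(m)$ with $m=\lceil2\chi+3\rceil$. By comparison, for unit coefficients the stationary HSS iteration with its best shift has the semi-convergence factor $1-2\pi/n+O(n^{-2})$ for every $R_e$ [2, Sect. 6]. It needs on the order of $n$ sweeps per digit.

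## 7 Concluding remarks

The square-root effect of the Hermitian and skew-Hermitian splitting does not depend on the null-space condition. With Krylov acceleration it holds for every positive semidefinite matrix, with $\|H\|\,\|A^\dagger\|$ in place of the condition number of $H$. Formulas (1.4) and (1.5) give the exact worst-case factor.

Our optimality statement counts sweeps, and it assumes exact inner solves and known bounds $\gamma,\Gamma,\sigma$. A step of the optimal recurrence uses two solves with $\alpha I+H$ and one solve with each of $\beta I\pm S$, which is twice the number in a stationary HSS step. We have not determined the best constant per individual solve, nor the best constant for methods that avoid the adjoint factor. Randomized methods and inexact solves are also left open.
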